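\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\msc}{\mathscr}
\newcommand{\T}{\mathsf{T}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Five colors suffice for color symmetry breaking]{Five colors suffice for color symmetry breaking\\ in the Potts spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that for every $\kappa\ge5$, the Potts spin glass with $\kappa$ colors breaks the color symmetry on an interval of inverse temperatures around $\kappa/\sqrt{\kappa-2}$. This interval lies in the high-temperature phase of the balanced model. For $\kappa\le4$, the symmetry is preserved throughout that phase. For $\kappa\ge12$, the symmetry is broken at every $\beta\ge\kappa/\sqrt{\kappa-2}$. For all sufficiently large $\kappa$, it is broken exactly when $\beta$ exceeds a threshold, whose leading-order asymptotics we identify.
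\end{abstract}

\maketitle

Fix an integer $\kappa\ge2$ and a family $(g_{ij})_{i,j\ge1}$ of independent standard Gaussians. To a coloring $\sigma\in\{1,\ldots,\kappa\}^N$, the Potts spin glass assigns the energy
\[
H_N(\sigma):=\frac1{\sqrt N}\sum_{i,j=1}^N g_{ij}\1_{\{\sigma_i=\sigma_j\}}.
\]
Let $\msc D$ be the set of probability vectors in $\R^\kappa$, and let $\Sigma_N(d)$ be the set of colorings whose color proportions are $d\in\msc D$. For $\beta\ge0$, we set
\[
f(\beta,d):=\lim_{N\to\infty}\frac1N\E\log\sum_{\sigma\in\Sigma_N(d^N)}\exp(\beta H_N(\sigma)),
\qquad
f(\beta):=\sup_{d\in\msc D}f(\beta,d),
\]
where $d^N\to d$ and $\Sigma_N(d^N)\ne\varnothing$. The limit exists and does not depend on the sequence $(d^N)$, and $f(\beta)$ is the limit free energy of the unconstrained model; see \cite{pan.potts} and \cite[Theorems~1.1 and~1.7]{bates}. Both functions are convex and continuous in $\beta$. We add a subscript $\kappa$ when the number of colors varies.

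It is convenient to center the spins. Let $u:=(\frac1\kappa,\ldots,\frac1\kappa)$, let $P$ be the orthogonal projection onto $V:=u^\perp$, and let $s_k:=e_k-u\in V$, where $(e_k)$ is the canonical basis. Throughout, $x:=d-u$, and $|\cdot|$ is the Euclidean or Frobenius norm. Replacing $\1_{\{\sigma_i=\sigma_j\}}$ with $s_{\sigma_i}\cdot s_{\sigma_j}=\1_{\{\sigma_i=\sigma_j\}}-\frac1\kappa$ in $H_N$ does not affect the free energies. The resulting process $\widetilde H_N$ has covariance $N|R(\sigma,\sigma')|^2$, where $R(\sigma,\sigma'):=\frac1N\sum_i s_{\sigma_i}s_{\sigma_i'}^\T$. For $\sigma\in\Sigma_N(d)$, the matrix $R(\sigma,\sigma)$ equals
\[
D_d:=\sum_{k=1}^\kappa d_k\,s_ks_k^\T,
\qquad\text{and}\qquad
|D_d|^2=\frac{\kappa-1}{\kappa^2}+\frac{\kappa-2}{\kappa}|x|^2.
\]
Jensen's inequality therefore gives
\begin{equation}
\label{e.annealed}
f(\beta,d)\le A(\beta)+U(\beta,d),
\end{equation}
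where, with $I(d):=\sum_k d_k\log(\kappa d_k)$,
\[
A(\beta):=\log\kappa+\frac{\beta^2(\kappa-1)}{2\kappa^2},
\qquad
U(\beta,d):=\frac{\beta^2(\kappa-2)}{2\kappa}|x|^2-I(d).
\]
By Gaussian integration by parts, $A(\beta)-f(\beta,u)$ is non-decreasing in $\beta$. It thus vanishes exactly up to
\[
\beta_c:=\sup\{\beta\ge0\ \mid\ f(\beta,u)=A(\beta)\}.
\]
We call $[0,\beta_c]$ the high-temperature phase of the balanced model.

We next recall the Parisi formula. A \emph{path} $q$ consists of numbers $0=m_0\le m_1\le\cdots\le m_n=1$ and symmetric $\kappa$-by-$\kappa$ matrices $0=q_0\le q_1\le\cdots\le q_n$, in the positive semidefinite order. We write $\|q\|^2:=\sum_{j=1}^n(m_j-m_{j-1})|q_j|^2$. Let $z_0,\ldots,z_{n-1}$ be independent centered Gaussian vectors, $z_j$ having covariance $2(q_{j+1}-q_j)$. For $\mu\in\R^\kappa$, we define $\psi(q,\mu):=X_0$ by the recursion
\begin{align*}
X_n&:=\log\frac1\kappa\sum_{k=1}^\kappa\exp\Big(s_k\cdot\sum_{j<n}z_j-s_k\cdot q_ns_k+\mu_k\Big),\\
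X_j&:=\frac1{m_j}\log\E_{z_j}\exp(m_jX_{j+1}),
\end{align*}
with $X_j:=\E_{z_j}X_{j+1}$ if $m_j=0$.

\begin{theorem}[\cite{pan.vec,bates}]
\label{t.parisi}
For every $\kappa\ge3$, $\beta>0$ and $d\in\msc D$,
\[
f(\beta,d)=\log\kappa+\frac{\beta^2}2|D_d|^2+\inf_{q,\mu}\Big\{\psi(q,\mu)-\mu\cdot d+\frac{\|q\|^2}{2\beta^2}\Big\},
\]
where $\mu\in\R^\kappa$ and $q$ ranges over the paths with $q_n=\beta^2D_d$. For $d=u$, the infimum is unchanged if we require that $\mu=0$ and that each $q_j$ be a multiple of $P$.
\end{theorem}

The first statement is \cite[Theorem~2 and Lemma~2]{pan.vec} for the uniform measure on $\{s_1,\ldots,s_\kappa\}$, with the paths multiplied by $\beta^2$. If $\Lambda$ is the quadratic form that serves there as a Lagrange multiplier, then $\mu_k=\Lambda(s_k)+s_k\cdot q_ns_k$. For $\kappa\ge3$ the matrices $s_ks_k^\T$ are linearly independent, so $D_d$ determines $d$, and $\mu$ ranges over $\R^\kappa$. The second statement is \cite[Theorem~1.3 and~(1.36)]{bates}. The paths in that paper contain an additional constant term $uu^\T$, which does not change the value of the functional.

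Following Mourrat \cite{mourrat}, we say that the color symmetry is \emph{preserved} at $\beta$ if $f(\beta)=f(\beta,u)$, and \emph{broken} otherwise. He showed that for $\kappa\ge58$, it is broken on a bounded interval of values of $\beta$. Kim \cite{kim} obtained symmetry breaking at zero temperature for $\kappa\ge56$. Other related works are discussed at the end of this note.

Our result involves, for $\kappa\ge3$, the two numbers
\[
\beta_F:=\frac{\kappa}{\sqrt{\kappa-2}},
\qquad
\beta_2:=\sqrt{\frac{\kappa(\kappa-1)\log(\kappa-1)}{\kappa-2}}.
\]
It also involves a constant $\gamma$ that does not depend on $\kappa$. For $S\subseteq\{1,\ldots,N\}$, write $H_N[S]:=N^{-1/2}\sum_{i,j\in S}g_{ij}$, and set
\[
\mathsf e(\rho):=\lim_{\ep\to0}\limsup_{N\to\infty}\frac1N\E\max_{||S|-\rho N|\le\ep N}H_N[S],
\qquad
\gamma:=\sup_{0<\rho\le1}\frac{\mathsf e(\rho)}{\rho}.
\]
We will see that $0.644\le\gamma\le\sqrt{2\log2}$.

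\begin{theorem}[Color symmetry breaking from five colors on]
\label{t.main}
\leavevmode
\begin{enumerate}
\item Let $\kappa\ge5$. Then $\beta_F<\beta_2\le\beta_c$, and there exists $\ep>0$ such that the color symmetry is broken for every $\beta\in(\beta_F-\ep,\beta_c)$.
\item Let $\kappa\le4$. Then $\beta_c\le\kappa/\sqrt2$, and $f(\beta,d)<A(\beta)$ whenever $\beta\le\kappa/\sqrt2$ and $d\ne u$. In particular, the color symmetry is preserved for every $\beta\le\beta_c$.
\item Let $\kappa\ge12$. Then the color symmetry is broken for every $\beta\ge\beta_F$, and $\liminf_{\beta\to\infty}\beta^{-1}(f(\beta)-f(\beta,u))>0$.
\item For every sufficiently large $\kappa$, there exists $\beta_*(\kappa)$ such that the color symmetry is broken if and only if $\beta>\beta_*(\kappa)$. Moreover,
\[
\lim_{\kappa\to\infty}\frac{\beta_*(\kappa)}{\log\kappa}=\frac1\gamma.
\]
\end{enumerate}
\end{theorem}

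By the first two parts, the color symmetry is broken at some $\beta\le\beta_c$ if and only if $\kappa\ge5$. For $\kappa=5$, the interval in part (1) contains $[2.89,3.04]$.

The argument of \cite{mourrat} compares the balanced model with a two-color model. To reach $\kappa=5$, we compare it instead with nearly balanced models. The main point is that \eqref{e.annealed} is exact to third order around $u$.

\begin{proposition}
\label{p.local}
Let $\kappa\ge3$ and $0<\beta<\beta_c$. There exists $K<\infty$ such that for every $d$ sufficiently close to $u$,
\[
f(\beta,d)\ge A(\beta)+U(\beta,d)-K|x|^4.
\]
\end{proposition}

\begin{proof}
Let $\msc J(q,\mu)$ be the expression between braces in Theorem~\ref{t.parisi}. It is convex in $\mu$ and invariant under adding a constant vector to $\mu$, so we take $\mu\in V$. We must show that
\begin{equation}
\label{e.goal}
\msc J(q,\mu)\ge-I(d)-K|x|^4
\end{equation}
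for every path with $q_n=\beta^2D_d$. The constants below depend only on $\kappa$ and $\beta$.

\emph{Step 1.} Fix $\beta'\in(\beta,\beta_c)$. For $d$ close to $u$, we have $\beta^2D_d\le\beta'^2D_u$. We can then extend $q$ by setting $q_{n+1}:=\beta'^2D_u$ and $m_{n+1}:=1$. Since $m_n=1$, this changes neither $\psi(q,\mu)$ nor $\|q\|$. Theorem~\ref{t.parisi} at $(\beta',u)$ and the identity $f(\beta',u)=A(\beta')$ give $\psi(q,\mu)+\|q\|^2/(2\beta'^2)\ge0$. Hence, for some $c>0$,
\begin{equation}
\label{e.coercive}
\msc J(q,\mu)\ge c\|q\|^2-\mu\cdot x .
\end{equation}

\emph{Step 2.} Let $L(\mu):=\log\frac1\kappa\sum_ke^{\mu_k}$. We show that
\begin{equation}
\label{e.split}
|\psi(q,\mu)-\psi(q,0)-L(\mu)|\le C\big(|\mu|^2\|q\|+|\mu|\,\|q\|^2\big).
\end{equation}
By continuity, we may assume that the $m_j$ are distinct. Let $(v_\alpha)$ be the Ruelle probability cascade with parameters $m_1,\ldots,m_{n-1}$, and let $\alpha\wedge\alpha'\in\{1,\ldots,n\}$ be one plus the depth of the last common ancestor of two leaves. Let $Z$ be an independent centered Gaussian process with $\E Z(\alpha)Z(\alpha')^\T=2q_{\alpha\wedge\alpha'}$. For $t\in[0,1]$, set
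\[
\varphi(t,\mu):=\E\log\sum_{\alpha,k}\frac{v_\alpha}{\kappa}\exp\big(\sqrt t\,s_k\cdot Z(\alpha)-t\,s_k\cdot q_ns_k+\mu_k\big).
\]
Denote by $\langle\cdot\rangle$ the associated Gibbs average, with replicas $(\alpha^a,k^a)_{a\ge1}$. We use two standard properties of the cascade \cite[Theorems~2.9 and~4.4]{pan.book}. First, $\varphi(1,\mu)=\psi(q,\mu)$. Second, $\E\langle\1_{\{\alpha^1\wedge\alpha^2=j\}}\rangle=m_j-m_{j-1}$ for every $t$ and $\mu$. Since $|s_k|\le1$, the variables $Q_{ab}:=s_{k^a}\cdot q_{\alpha^a\wedge\alpha^b}\,s_{k^b}$ thus satisfy $\E\langle Q_{ab}^2\rangle\le\|q\|^2$ for $a\ne b$. Gaussian integration by parts gives
\[
\partial_t\varphi=-\E\langle Q_{12}\rangle,
\qquad
\partial_t^2\varphi=-2\E\langle Q_{12}(Q_{12}-4Q_{13}+3Q_{34})\rangle.
\]
Differentiating the last expression in $\mu_k$ inserts the bounded factor $\sum_{a\le4}\1_{\{k^a=k\}}-4\cdot\1_{\{k^5=k\}}$ in the bracket. By the Cauchy--Schwarz inequality,
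\[
|\partial_t^2\varphi(t,\mu)-\partial_t^2\varphi(t,0)|\le C|\mu|\,\|q\|^2.
\]
At $t=0$, we have $\varphi(0,\mu)=L(\mu)$, and the color is independent of the leaf. Moreover, $\langle s_k\rangle=\nabla L(\mu)-\nabla L(0)$ has norm at most $|\mu|$, so that $|\partial_t\varphi(0,\mu)|\le|\mu|^2\|q\|$. Taylor's formula for $t\mapsto\varphi(t,\mu)-\varphi(t,0)$ yields \eqref{e.split}.

\emph{Step 3.} We treat the paths of small norm. Decreasing $c$ if necessary, we assume that the restriction of $L$ to the unit ball of $V$ has Hessian at least $2c$. Let $r:=\min(1,c/(4C))$. If $\|q\|\le\eta$ and $|\mu|=r$, then by \eqref{e.split},
\[
\msc J(q,\mu)-\msc J(q,0)\ge cr^2-r|x|-C(r^2\eta+r\eta^2).
\]
We fix $\eta>0$ so that this is positive for all small $x$. By convexity, when $\|q\|\le\eta$ it suffices to prove \eqref{e.goal} for $|\mu|\le r$. For such $\mu$, we combine \eqref{e.split} with the bound $\msc J(q,0)\ge c\|q\|^2$ from \eqref{e.coercive} to get
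\[
\msc J(q,\mu)\ge L(\mu)-\mu\cdot d+\frac c2\|q\|^2-C|\mu|^2\|q\|
\ge L(\mu)-\mu\cdot d-\frac{C^2}{2c}|\mu|^4.
\]
The function $L(\mu)-\mu\cdot d$ attains its minimum $-I(d)$ at $\mu_d:=P(\log d_k)_{k\le\kappa}$. As $|\mu_d|=O(|x|)$, we may assume that $|\mu_d|\le r$. Then
\[
L(\mu)-\mu\cdot d\ge-I(d)+c|\mu-\mu_d|^2,
\qquad
|\mu|^4\le32r^2|\mu-\mu_d|^2+8|\mu_d|^4.
\]
Since $16C^2r^2\le c^2$, we obtain \eqref{e.goal}.

\emph{Step 4.} Suppose now that $\|q\|>\eta$. By Jensen's inequality, $\psi(q,\mu)\ge\E X_n\ge\max_k\mu_k-C'$. For $\mu\in V$ we have $\max_k\mu_k\ge|\mu|/\kappa$. Hence $\msc J(q,\mu)\ge0$ if $|x|\le1/(2\kappa)$ and $|\mu|\ge2\kappa C'$. If instead $|\mu|\le2\kappa C'$, then \eqref{e.coercive} gives $\msc J(q,\mu)\ge c\eta^2-2\kappa C'|x|$, which is nonnegative for small $x$. Since $I\ge0$, this completes the proof of \eqref{e.goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}, part (1)]
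The inequality $\beta_2\le\beta_c$, valid for $\kappa\ge3$, is known \cite{kim,dey}, and we recall why it holds. The value of the critical temperature of the Curie--Weiss--Potts model \cite{ellis} tells us that
\begin{equation}
\label{e.cw}
I(d)\ge\frac{(\kappa-1)\log(\kappa-1)}{\kappa-2}\,|x|^2=\frac{\beta_2^2}{\kappa}|x|^2\qquad(d\in\msc D).
\end{equation}
Let $Z_N:=\sum_{\sigma\in\Sigma_N(u)}\exp(\beta\widetilde H_N(\sigma))$, for $N$ a multiple of $\kappa$. Sort the pairs $(\sigma,\sigma')$ according to the color proportions $d^{(k)}$ of $\sigma'$ on each set $\{i\mid\sigma_i=k\}$. This gives
\[
\limsup_{N\to\infty}\frac1N\log\frac{\E Z_N^2}{(\E Z_N)^2}
\le\sup_{d^{(1)},\ldots,d^{(\kappa)}}\sum_{k=1}^\kappa\Big(\frac{\beta^2}{\kappa^2}|d^{(k)}-u|^2-\frac{I(d^{(k)})}{\kappa}\Big),
\]
which is zero for $\beta\le\beta_2$. The Paley--Zygmund inequality and Gaussian concentration then imply that $f(\beta,u)=A(\beta)$.

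For $\kappa\ge5$ we have $\log(\kappa-1)>\frac54\ge\frac{\kappa}{\kappa-1}$, and so $\beta_F<\beta_2$. Let $\beta\in[\beta_F,\beta_c)$. Proposition~\ref{p.local}, \eqref{e.annealed} and a Taylor expansion of $I$ give
\begin{equation}
\label{e.expansion}
f(\beta,d)-f(\beta,u)=\frac\kappa2\Big(\frac{\beta^2}{\beta_F^2}-1\Big)|x|^2+\frac{\kappa^2}6\sum_{k=1}^\kappa x_k^3+O(|x|^4).
\end{equation}
For $x=as_1$, the cubic term equals $(\kappa-1)(\kappa-2)a^3/6$. The right side is thus positive for small $a>0$, and the symmetry is broken at $\beta$. By continuity, it is also broken in a neighborhood of $\beta_F$.
\end{proof}

For $\kappa=4$, the bound \eqref{e.annealed} is too weak to give part (2), since $U(\beta,\cdot)$ takes positive values before $\beta$ reaches $\kappa/\sqrt2$. We refine it as follows.

\begin{proposition}
\label{p.upper}
Let $\kappa\ge2$, $d\in\msc D$ and $\beta,a\ge0$. Let $w\in V$ be a unit vector, and let $v:=w\cdot D_dw-(w\cdot x)^2\ge0$. Then
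\begin{multline*}
f(\beta,d)\le A(\beta)+U(\beta,d)-\beta^2a(w\cdot x)^2+\frac{\beta^2a^2}2\\
+\min\Big(0,\,-\beta^4a^2v^2+\frac83\beta^6a^3v^3\Big).
\end{multline*}
\end{proposition}

\begin{proof}
We argue at finite $N$, writing $d$ for $d^N$. Let $g$ be a standard Gaussian vector in $\R^N$, independent of $H_N$. As in \cite{guerra}, we interpolate on $\Sigma_N(d)$ between $\beta\sqrt{2a}\sum_ig_i\,w\cdot s_{\sigma_i}$ and $\beta\widetilde H_N(\sigma)$. The derivative of the free energy along the interpolation is $\frac{\beta^2}2(|D_d-aww^\T|^2-\E\langle|R-aww^\T|^2\rangle)$, which is at most
\begin{equation}
\label{e.guerra}
\frac{\beta^2}2|D_d|^2-\beta^2a\big(v+(w\cdot x)^2\big)+\frac{\beta^2a^2}2.
\end{equation}
We claim that the free energy of the linear Hamiltonian is at most
\begin{equation}
\label{e.linear}
\log\kappa-I(d)+G(h),
\end{equation}
where $h:=\beta\sqrt{2av}$ and $G(h):=\sup_{|t|<1}\{ht+\frac12\log(1-t^2)\}$. This is clear if $v=0$. Otherwise, sample $\sigma$ from the Gibbs measure of the linear Hamiltonian, and set $y_i:=w\cdot(s_{\sigma_i}-x)/\sqrt v$ and $t:=\E[g\cdot y]/N$. The free energy equals $ht$ plus $N^{-1}$ times the conditional entropy of $\sigma$ given $g$. This entropy is at most $\log|\Sigma_N(d)|\le N(\log\kappa-I(d))$ minus the mutual information between $\sigma$ and $g$. Since $|y|^2=N$, we have $\E|g-ty|^2=N(1-t^2)$. Gaussians maximize the differential entropy at a given second moment, so the mutual information is at least $-\frac N2\log(1-t^2)$. The claim follows.

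The optimal $t$ in the definition of $G(h)$ equals $G'(h)$, is nonnegative, and solves $t=h-ht^2$. We successively deduce that $t\le h$, that $t\ge h-h^3$, that $t^2\ge h^2-2h^4$, and that $t\le h-h^3+2h^5$. Therefore
\[
G(h)\le\frac{h^2}2+\min\Big(0,-\frac{h^4}4+\frac{h^6}3\Big).
\]
We conclude by adding \eqref{e.guerra} to \eqref{e.linear} and letting $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}, part (2)]
For $d=u$ we have $v=1/\kappa$, and Proposition~\ref{p.upper} gives
\[
f(\beta,u)\le A(\beta)+\frac{\beta^2a^2}2\Big(1-\frac{2\beta^2}{\kappa^2}\Big)+O(a^3).
\]
Hence $\beta_c\le\kappa/\sqrt2$. Now let $\beta\le\kappa/\sqrt2$ and $r:=|x|>0$. If $\kappa=2$, then $U=-I<0$. If $\kappa=3$, then $U\le(\frac34-2\log2)r^2<0$ by \eqref{e.cw}. In both cases \eqref{e.annealed} suffices.

Let $\kappa=4$. We set $\theta:=\beta^2/8\in[0,1]$, $w:=x/r$ and $\omega:=\sum_kw_k^3$. At a critical point of $\omega$ on the unit sphere of $V$, the coordinates take only two values, and it follows that $|\omega|\le1/\sqrt3$. Thus
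\[
v=\tfrac14+\omega r-r^2\le\tfrac14+\tfrac14\omega^2\le\tfrac13.
\]
The inequality $(1+y)\log(1+y)\ge y+\frac{y^2}2-\frac{y^3}6$, valid for $y\ge-1$, gives $I(d)\ge2r^2-\frac83\omega r^3$.

If $r\ge2/5$, we use Proposition~\ref{p.upper} with $a=r^2$ and find that
\[
r^{-2}\big(f(\beta,d)-A(\beta)\big)\le-2+\tfrac83\omega r+\theta(2-4r^2).
\]
The right side is affine in $\theta$. It is negative at $\theta=0$ since $r\le1$, and at $\theta=1$ since $r\ge\frac25>\frac23\omega$.

If $r<2/5$, we choose $a=r/4$ and find that
\[
r^{-2}\big(f(\beta,d)-A(\beta)\big)\le-2+\tfrac83\omega r+\theta\big(\tfrac94-2r\big)-4\theta^2v^2+\tfrac{64}3\theta^3v^3r.
\]
The $\theta$-derivative of the right side is at least $\frac94-\frac45-\frac89>0$, so we may set $\theta=1$. Since $\frac14-4v^2\le2(\frac14-v)=2r(r-\omega)$, the right side is then at most
\[
r\Big(\frac23\omega-2+2r+\frac{64}{81}\Big)\le r\,(0.385-2+0.8+0.791)<0.\qedhere
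\]
\end{proof}

At low temperature, we follow \cite{mourrat} in comparing with a model that has fewer colors. We use three colors, and bound the Parisi formula from below by means of an explicit martingale.

\begin{proposition}
\label{p.three}
For every $\beta>0$, we have $f_3(\beta,u)\ge0.644\,\beta$.
\end{proposition}

\begin{proof}
By Theorem~\ref{t.parisi}, we may take $\mu=0$ and $q_j=\frac{\beta^2}3\tau_jP$, with $0=\tau_0\le\cdots\le\tau_n=1$. Let $\zeta:=m_j$ on $[\tau_j,\tau_{j+1})$. By the Cole--Hopf transformation, the quantity to be bounded from below is
\begin{equation}
\label{e.scalar}
\Phi(0,0)-\frac{2\beta^2}9\int_0^1t\,\zeta(t)\,dt,
\end{equation}
where $\Phi:[0,1]\times V\to\R$ solves
\[
\partial_t\Phi+\frac{\beta^2}3\big(\Delta\Phi+\zeta|\nabla\Phi|^2\big)=0,
\qquad
\Phi(1,y)=\log\sum_{k=1}^3e^{s_k\cdot y}.
\]
Let $B$ be a standard Brownian motion in $V$. Suppose that $M$ is a martingale in the same filtration, with $M_1\in\{s_1,s_2,s_3\}$ and $\E|M_t|^2=2t/3$ for every $t$. Set
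\[
Y_t:=\beta\sqrt{2/3}\,B_t+\frac{2\beta^2}3\int_0^t\zeta(r)M_r\,dr.
\]
It\^o's formula and the inequality $2M\cdot\nabla\Phi-|\nabla\Phi|^2\le|M|^2$ give
\[
\Phi(0,0)\ge\E\Phi(1,Y_1)-\frac{\beta^2}3\int_0^1\zeta(t)\E|M_t|^2\,dt.
\]
Moreover,
\[
\E\Phi(1,Y_1)\ge\E[M_1\cdot Y_1]=\beta\sqrt{2/3}\;\E[M_1\cdot B_1]+\frac{2\beta^2}3\int_0^1\zeta(t)\E|M_t|^2\,dt.
\]
So \eqref{e.scalar} is at least $\beta\sqrt{2/3}\,\E[M_1\cdot B_1]$, whatever $\zeta$ is.

To construct $(M,B)$, let $W$ be a standard Brownian motion in $V$ with filtration $(\msc F_t)$, and let $\xi$ be the vector $s_k$ that maximizes $s_k\cdot W_1$. Then $\E[\xi\cdot W_1]=3/(2\sqrt\pi)$, the expected maximum of three independent standard Gaussians. Also, $\E|\E[\xi|\msc F_t]|^2=p(t)-\frac13$, where $p(t)$ is the probability that two standard Gaussian vectors in $V$ with correlation $t$ select the same $s_k$. This probability is computed in \cite{gw,dkpw}:
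\[
p(t)=\frac13+\frac3{4\pi^2}\big(\arccos^2(-t)-\arccos^2(t/2)\big).
\]
The function $T:=\frac32(p-\frac13)$ is an increasing bijection of $[0,1]$. The processes defined by
\[
M_{T(t)}:=\E[\xi|\msc F_t],
\qquad
B_{T(t)}:=\int_0^t\sqrt{T'(r)}\,dW_r
\]
have the required properties. Since $B_1-(\int_0^1\sqrt{T'})\,W_1$ is independent of $W_1$, we obtain
\[
\frac{f_3(\beta,u)}\beta\ge\frac3{2\sqrt\pi}\int_0^1\sqrt{p'(t)}\,dt=\Big(\frac3{2\pi}\Big)^{3/2}\int_0^1\sqrt{J(t)}\,dt,
\]
where
\[
J(t):=\chi(-t)+\tfrac12\chi(t/2),
\qquad
\chi(y):=\frac{\arccos y}{\sqrt{1-y^2}}=\int_0^\infty\frac{dr}{\cosh r+y}.
\]
The integral representation shows that $J$ is log-convex. Hence $\sqrt J$ is convex, and the midpoint rule bounds its integral from below. We use the subdivision $0,\,0.4,\,0.6,\,0.8,\,0.9,\,0.98,\,1$ and the values
\[
\begin{array}{c|cccccc}
t&0.2&0.5&0.7&0.85&0.94&0.99\\ \hline
\sqrt{J(t)}\ge&1.596&1.760&1.983&2.352&2.966&4.676
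\end{array}
\]
to get $\int_0^1\sqrt J\ge1.953$. As $(3/(2\pi))^{3/2}>0.3299$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}, part (3)]
Restricting the set of colors shows that $f_\kappa(\beta)\ge f_n(\beta,u)$ for $n\le\kappa$, and in particular $f_\kappa(\beta)\ge0.644\,\beta$. The ratio $f(\beta,u)/\beta$ is non-increasing, by monotonicity of $\ell^\beta$ norms. It is thus at most $A(\beta_1)/\beta_1$ for $\beta\ge\beta_1$. So it suffices to find $\beta_1$ such that $A(\beta_1)/\beta_1<0.644$ and the symmetry is broken on $[\beta_F,\beta_1)$. By part (1), the second condition holds if $\beta_1\le\beta_2$.

For $\kappa\ge14$, we take $\beta_1:=\sqrt{\kappa\log\kappa}$. We have $\beta_2^2/\kappa\ge\log(\kappa-1)+\frac1{\kappa-1}\ge\log\kappa$, and
\[
\frac{A(\beta_1)}{\beta_1}=\frac{3\kappa-1}{2\kappa}\sqrt{\frac{\log\kappa}\kappa}.
\]
This is less than $0.636$ for $\kappa=14$, and at most $\frac32\sqrt{(\log15)/15}<0.638$ for $\kappa\ge15$. For $\kappa=13$, we take $\beta_1:=5.93<\beta_2$, for which $A(\beta_1)/\beta_1<0.6431$.

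For $\kappa=12$, we take $\beta_1:=6$, for which $A(\beta_1)/\beta_1<0.6434$. Here $\beta_2>5.6$, and it remains to treat $\beta\in[5.6,6]$. For eleven colors we have $\beta_2>5.3$, so the convex function $f_{11}(\cdot,u)$ lies above the tangent to $A_{11}$ at $5.3$. Therefore
\[
f_{12}(\beta)-f_{12}(\beta,u)\ge\log\frac{11}{12}+\frac5{121}(10.6\,\beta-28.09)-\frac{11}{288}\beta^2.
\]
The right side is concave, and exceeds $0.005$ at $\beta=5.6$ and at $\beta=6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}, part (4)]
The variance of $H_N[S]$ is $|S|^2/N$, so a union bound gives $\gamma\le\sqrt{2\log2}$. If $S_1,\ldots,S_\kappa$ are the color classes of $\sigma$, then $H_N(\sigma)=\sum_kH_N[S_k]$. Hence $f_3(\beta,u)\le\log3+\beta\gamma$, and $\gamma\ge0.644$ by Proposition~\ref{p.three}.

Fix $\ep\in(0,1)$ and set $\beta_\pm:=(1\pm\ep)\gamma^{-1}\log\kappa$, so that $\beta_\pm<4\log\kappa$. From now on $\kappa$ is sufficiently large. In particular $4\log\kappa\le\beta_2$, and so $f(\beta,u)=A(\beta)$ for $\beta\le4\log\kappa$.

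\emph{Step 1.} We show that the symmetry is preserved for $\beta\le\beta_-$. Let $\delta:=(\log\kappa)^{-3}$. Call a color $k$ \emph{large} if $d_k>\delta$ and \emph{small} otherwise, and let $\rho$ be the total mass of the large colors. We have $I(d)=\sum_k\iota(d_k)$, where $\iota(t):=t\log(\kappa t)-t+1/\kappa$. This function vanishes with its derivative at $1/\kappa$, and $\iota''\ge1/\delta$ on $(0,\delta]$. For $\beta\le4\log\kappa$ we have $\beta^2\le1/(2\delta)$, and thus
\begin{equation}
\label{e.entropy}
I(d)\ge\rho\big(\log(\kappa\delta)-1\big)+\beta^2\sum_{k\text{ small}}x_k^2.
\end{equation}
If no color is large, then $U(\beta,d)\le0$. For $\beta\le4\log\kappa$, we deduce that
\begin{equation}
\label{e.large}
f(\beta,d)>A(\beta)\quad\Longrightarrow\quad\rho>\delta\ \text{ and }\ I(d)\ge\delta.
\end{equation}
Next, we bound $H_N[S_k]$ by its maximum for each large color, and apply Jensen's inequality to the remaining terms. Using \eqref{e.entropy} and $d_k^2\le2x_k^2+2\kappa^{-2}$, we get
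\begin{align*}
f(\beta,d)&\le\log\kappa-I(d)+\beta\gamma\rho+\frac{\beta^2}2\sum_{k\text{ small}}d_k^2\\
&\le\log\kappa-\rho\big(\log(\kappa\delta)-1-\beta\gamma\big)+\frac{\beta^2}\kappa.
\end{align*}
If $\beta\le\beta_-$ and $\rho>\delta$, this is less than $\log\kappa\le A(\beta)$. In view of \eqref{e.large}, the claim is proved.

\emph{Step 2.} We show that the symmetry is broken at $\beta_+$. Fix $\rho\in(0,1]$, independent of $\kappa$, such that $(1+\ep)\mathsf e(\rho)>\gamma\rho$. Let $S$ be a maximizer in the definition of $\mathsf e(\rho)$, and keep only the colorings whose first color class is $S$. Their average energy is $H_N[S]+\frac1{\kappa-1}H_N[S^c]$, up to diagonal terms of expected size $O(\sqrt N)$. A union bound gives $\E H_N[S^c]\ge-2N$. By Jensen's inequality,
\[
f(\beta_+)\ge(1-\rho)\log(\kappa-1)+\beta_+\mathsf e(\rho)-\frac{2\beta_+}{\kappa-1}.
\]
The right side exceeds $A(\beta_+)=\log\kappa+o(1)$ by a positive multiple of $\log\kappa$.

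\emph{Step 3.} We show that if the symmetry is broken at some $\beta_0\le4\log\kappa$, then it is broken at every $\beta\ge\beta_0$. By part (3), we may assume that $\beta\le\beta_F$. Pick $d$ with $f(\beta_0,d)>A(\beta_0)$. Since $f(\cdot,d)$ is convex and $f(0,d)=\log\kappa-I(d)$,
\[
f(\beta,d)-A(\beta)>(\beta-\beta_0)\Big(\frac{I(d)}{\beta_0}-\frac{\beta(\kappa-1)}{2\kappa^2}\Big).
\]
By \eqref{e.large}, the last factor is at least $\frac14(\log\kappa)^{-4}-\frac12(\kappa-2)^{-1/2}$, which is positive.

The set of $\beta$ at which the symmetry is broken is open. By the three steps, it is a half-line $(\beta_*,\infty)$ with $\beta_-\le\beta_*\le\beta_+$. Since $\ep$ is arbitrary, the proof is complete.
\end{proof}

For every $\kappa\ge5$, the onset of symmetry breaking is discontinuous. Indeed, let $\beta_*$ be the infimum of the values of $\beta$ at which the symmetry is broken. Part (1) gives $\beta_*<\beta_F<\beta_c$. For $\beta$ near $\beta_*$, the function $U(\beta,\cdot)$ is therefore negative on a fixed punctured neighborhood of $u$. By \eqref{e.annealed}, every $d$ with $f(\beta,d)>f(\beta,u)$ lies outside this neighborhood.

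For large $\kappa$, the interval found in \cite{mourrat} runs from about $2.66\log\kappa$ to about $0.75\,\kappa$. Part (4) removes the upper endpoint and replaces $2.66$ with the optimal constant $1/\gamma\le1.56$. Part (3) confirms, for $\kappa\ge12$, the expectation expressed there that the range of symmetry breaking is unbounded. The number $12$ reflects our estimates, and we do not claim that it is optimal. Theorem~\ref{t.main} does not decide whether the symmetry is broken when $3\le\kappa\le11$ and $\beta>\beta_c$. In particular, the number $5$ is proved to be optimal only within the range $\beta\le\beta_c$.

We close with some comments on earlier work. The ferromagnetic instability at $\beta_F$ and the special role of $\kappa=4$ were predicted by physicists \cite{elderfield,lage,gross,desantis}; see \cite{mourrat} for a detailed reading of these papers. They expect ferromagnetic order to precede the spin-glass transition when $\kappa>4$, which is what part (1) proves. The quadratic term in \eqref{e.expansion} is the one that their calculations suggest. What Proposition~\ref{p.local} supplies is the matching lower bound on the quenched free energy.

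On the mathematical side, the closest works are \cite{mourrat} and \cite{kim}. Kim applies the second-moment method to the centered Hamiltonian, and shows for $\kappa\ge3$ that the symmetry is preserved when $\beta<\beta_2\min(1,\sqrt{2/(\kappa-2)})$. Dey and Kang \cite{dey} describe the fluctuations in this regime, and those of the balanced model for $\beta<\beta_2$. Our way of carrying the annealed bound to low temperatures in part (3) follows \cite[Appendix~C]{kim}. The normalization of $\psi$ is that of the model with self-overlap correction studied by Chen \cite{chen.correction}, who also relates color symmetry breaking to ferromagnetism when a ferromagnetic coupling is added \cite{chen.ferro}. The idea of bounding a Parisi formula from below with a martingale comes from the stochastic control representation of \cite{auffinger}, the algorithms of \cite{elalaoui} and the un-inverted formula of \cite{mourrat.uninvert}. Proposition~\ref{p.three} applies this idea to one particular martingale.

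\end{document}
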